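# On the Complexity of Learning from Rapidly Drifting Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line prediction of binary labels when the distribution of the examples drifts at random. The standard assumption is that consecutive distributions are close. We show that it is enough for the *conditional expectation* of the next distribution to be close to the current one; the steps actually taken may be arbitrarily large. If the expected change in total variation distance is $O(\epsilon^3/(d\log(1/\epsilon)))$, and $\epsilon$ is small in terms of $d$, then an algorithm comes within $\epsilon$ of the best function in any class of VC-dimension $d$. Without noise, $\tilde O(\epsilon^2/d^3)$ suffices. In particular, if the distributions form a martingale, a target can be learned with mistake probability $O(d^3\log^3 t/t)$ on trial $t$, however fast they move. More generally, a fixed target from any VC class is learnable whenever improbable sets remain improbable in expectation. These results fail for some consistent algorithms, and for a class of partial functions of VC-dimension at most 2 they fail for every algorithm.

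## 1 Introduction

An on-line learner takes part in a sequence of trials. On trial $t$ it sees a point $x_t$ of a domain $X$, guesses a label $\hat y_t\in\{0,1\}$, and is told the correct label $y_t$. In Bartlett's model of a changing environment [Bar92], the examples $(x_t,y_t)$ are drawn independently from distributions $P_t$ with $d_{TV}(P_t,P_{t+1})\le\gamma$.

For a class $F$ of VC-dimension $d$, Barve and Long [BL97] showed that a drift rate of order $\epsilon^3/(d\log(1/\epsilon))$ allows a learner to come within $\epsilon$ of the best function in $F$, and that $\gamma=O(\epsilon^3/d)$ is necessary. For a fixed target in $F$, they showed that every consistent algorithm tolerates a rate of order $\epsilon^2/(d\log(1/\epsilon))$. Long [Lon99] gave algorithms attaining both rates without the logarithms.

Slow drift serves two purposes in these results. It keeps an accurate hypothesis accurate for some time, and it gives the learner what is nearly a sample from the current distribution. We ask whether the first property alone is enough for learning.

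The two properties come apart when the sequence $P_1,P_2,\ldots$ is random. Suppose we assume only that
$$d_{TV}\big(\mathbf E[P_{t+1}\mid P_1,\ldots,P_t],\,P_t\big)\le\gamma. \tag{1}$$
For deterministic sequences this is Bartlett's condition, but in general it puts no limit on the size of a step. For example, on each trial the environment may partition the examples in any way, pick a cell with probability equal to its current mass, and restrict the distribution to that cell. With probability $\gamma$ it may instead restart from any distribution. One can think of a user repeatedly narrowing a topic, or of a population passing through bottlenecks. Consecutive distributions may then be almost mutually singular on every trial, and the learner will typically have seen no example from the support of the distribution on which it is tested.

We show that (1) is nevertheless enough. For $\epsilon$ small in terms of $d$, the condition
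$$\gamma=O\left(\frac{\epsilon^3}{d\ln(1/\epsilon)}\right)$$
lets a learner achieve a mistake probability within $\epsilon$ of $\inf_{f\in F}\Pr(f(x_t)\ne y_t)$. This is the rate of Barve and Long, now applied only to the expected change, and it is optimal to within the logarithm. Without noise,
$$\gamma=O\left(\frac{\epsilon^2}{d^3\ln^3(d/\epsilon)}\right)$$
suffices. When $\gamma=0$, the mistake probability is $O(d^3\ln^3t/t)$, uniformly over all martingales of distributions. Thus the classes that can be learned under unbiased drift of unlimited speed are exactly those that can be learned from a fixed distribution.

We also answer the question in a general qualitative form. Suppose that sets of small current probability have small expected probability at all later times, with any modulus of continuity. Then a fixed target from any VC class can be learned from a number of examples that depends only on $d$, $\epsilon$ and the modulus.

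Two counterexamples show why a new argument is needed. With $\gamma=0$, a consistent algorithm for intervals can err with probability $1/3$ on an arbitrarily late trial. Also, there is a class of *partial* functions, of VC-dimension at most 2, on which every algorithm does so. Such classes are learnable from a fixed distribution by the one-inclusion graph strategy [HLW94, AHHM21]. So our theorems cannot come from a general reduction to learning from a fixed distribution.

Mohri and Muñoz Medina [MM12] replaced total variation distance by a discrepancy that depends on $F$, and Mazzetto and Upfal [MU23] removed the need to know the drift in advance. Hanneke, Kanade and Yang [HKY15] and Ma, Cao, Diakonikolas and Diakonikolas [MCDD26] gave efficient algorithms for drifting halfspaces. All of these bound the change that actually occurs, whereas under (1) even the discrepancy for intervals can be near 1 on every trial. Kuh, Petsche and Rivest [KPR90] considered small random movements of the target, and Freund and Mansour [FM97] considered drift in a steady direction. Recently, Aberlé, Quinn and Saday [AQS26] studied a fixed target under a bounded number of arbitrary changes of distribution.

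When $\gamma=0$, our examples are conditionally identically distributed in the sense of Berti, Pratelli and Rigo [BPR04], but they need not be exchangeable, as they are in the work of Pestov [Pes10]. Bounds for smoothed on-line learning [HRS21, BRS24] depend on the densities of the $P_t$ with respect to one fixed measure, and (1) does not limit these.

The idea of our proof is as follows. By the symmetrization argument of [BL97], a hypothesis that fits the recent examples is accurate for most of the recent distributions. But it was chosen with hindsight, so its small set of errors may be exactly where the environment has since gone. A hypothesis chosen at time $u$ to be accurate for $P_u$ does stay accurate, but the learner does not know $P_u$. We arrange for these two hypotheses to be *the same function*. Fix an enumeration, and compare the first function that fits the data with the first function that is accurate for $P_u$. If they differ, then usually the second labels the sample in a new way. In the analysis, we adopt it as the target with probability $1/2$. Each such event puts a random bit into the labeling of the sample, and Sauer's lemma leaves room for only a few such bits.

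The algorithm is built from known parts: the empirical covers of Buescher and Kumar [BK96], weighted majority [LW94], and conversion to a single hypothesis by random stopping [HW95]. Bun, Livni and Moran [BLM20] used randomly guessed labels to make a learner's output reproducible. Their argument needs finite Littlestone dimension, which we do not assume.

## 2 Preliminaries

### 2.1 Definitions

As in [BL97], the domain $X$ is countable. Let $Z=X\times\{0,1\}$, and let $F$ be a class of functions from $X$ to $\{0,1\}$. Its VC-dimension $d$ is the largest size of a set that it *shatters*, that is, on which it realizes every labeling. We assume $1\le d<\infty$.

Write $h\triangle g=\{x:h(x)\neq g(x)\}$ and $\ell_h(x,y)=|h(x)-y|$. For distributions $P,Q$ on $Z$, write $P\phi$ for the expectation of $\phi$ under $P$, and put
$$d_{TV}(P,Q)=\sup_{\phi:Z\to[0,1]}|P\phi-Q\phi|,\qquad \mathrm{opt}(P)=\inf_{f\in F}P\ell_f .$$

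An *environment* is a random sequence $P_1,P_2,\ldots$ of distributions on $Z$. We denote the marginal of $P_t$ on $X$ by $D_t$. Given the whole sequence, the examples $z_t=(x_t,y_t)$ are independent and $z_t$ has distribution $P_t$. Thus, as in Bartlett's model, the environment does not react to the examples. We say that an environment

- is *$\gamma$-admissible in the mean* if, for all $t$,
$$\mathbf E\,d_{TV}\big(\mathbf E[P_{t+1}\mid P_1,\ldots,P_t],P_t\big)\le\gamma;$$
- is *unbiased* if this holds with $\gamma=0$;
- is *noise-free* if $\mathrm{opt}(P_t)=0$ almost surely for all $t$;
- has *fixed target* $f$ if $P_t\ell_f=0$ almost surely for all $t$.

The first condition is slightly weaker than (1). In a noise-free environment the target may move.

Let $\omega$ be a function with $\omega(\delta)\to0$ as $\delta\to0$. An environment is *$\omega$-continuous* if the following holds for all $s\le t$ and $\delta>0$: whenever $A\subseteq X$ is determined by $P_1,\ldots,P_s$ and $D_s(A)\le\delta$ almost surely, we have $\mathbf E D_t(A)\le\omega(\delta)$. Unbiased environments have this property with $\omega(\delta)=\delta$. If the relative entropy of $\mathbf E[D_t\mid P_1,\ldots,P_s]$ with respect to $D_s$ is always at most $B$, one can take $\omega(\delta)=(B+\ln 2)/\ln(1/\delta)$ for $\delta<1$.

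A *strategy* maps $z_1,\ldots,z_{t-1}$ to a hypothesis $h$ and predicts $\hat y_t=h(x_t)$. It may use random choices, and it does not see the distributions. Probabilities are taken over the environment, the examples and these choices.

### 2.2 Tools

**Lemma 1 ([Sau72, BEHW89])** *If $n\ge d$, then $F$ has at most $(en/d)^d$ restrictions to any set of at most $n$ points.*

**Lemma 2 ([LW94]; see [AHK12, Theorem 2.1])** *Let $H$ be a finite set of hypotheses, let $0<\eta\le1/2$, and let $z_1,\ldots,z_n\in Z$. Let $q_s$ be the distribution on $H$ with $q_s(h)$ proportional to $(1-\eta)^{\sum_{i<s}\ell_h(z_i)}$. Then for every $h^*\in H$,*
$$\sum_{s=1}^n\sum_{h\in H}q_s(h)\ell_h(z_s)\le(1+\eta)\sum_{s=1}^n\ell_{h^*}(z_s)+\frac{\ln|H|}{\eta}.$$

Say that a random object is *determined at time $s$* if it is a measurable function of $P_1,\ldots,P_s$, of $z_1,\ldots,z_s$, and of auxiliary random choices independent of the environment and the examples. The learner need not be able to compute it. If $\phi:Z\to[0,1]$ is determined at time $s-1$, then $\mathbf E\phi(z_s)=\mathbf EP_s\phi$.

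**Lemma 3** *Let $s\le t$.*

*(a) If the environment is $\gamma$-admissible in the mean and $\phi:Z\to[0,1]$ is determined at time $s$, then $|\mathbf EP_t\phi-\mathbf EP_s\phi|\le(t-s)\gamma$.*

*(b) If the environment is $\omega$-continuous, $A$ is determined at time $s$, and $D_s(A)\le\delta$, then $\mathbf ED_t(A)\le\omega(\delta)$.*

**Proof:** Generate each $z_i$ from $P_i$ and an independent uniform random number. Condition on these numbers and on the auxiliary choices. This leaves the law of the environment unchanged and makes $\phi$ and $A$ functions of $P_1,\ldots,P_s$. Part (b) is now the definition. For (a), if $i\ge s$, then
$$\mathbf EP_{i+1}\phi=\mathbf E\big(\mathbf E[P_{i+1}\mid P_1,\ldots,P_i]\,\phi\big),$$
which is within $\gamma$ of $\mathbf EP_i\phi$. Sum over $s\le i<t$. □

## 3 Sufficient Conditions

We prove a quantitative result and a qualitative one. For $m\ge d$, put
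$$K(m)=\lceil d\log_2(2em/d)\rceil .$$
By Lemma 1, $F$ has at most $2^{K(m)}$ restrictions to any $2m$ points. Also $K(m)\ge3$ and $2^{K(m)}\ge m$.

**Theorem 4** *Let $m\ge d$, $K=K(m)$ and $0<\eta\le1/2$. There is a strategy, with hypotheses in $F$, such that for every $\gamma\ge 0$, every environment that is $\gamma$-admissible in the mean, and every $t>2m$,*
$$\Pr(\hat y_t\ne y_t)\le(1+\eta)\,\mathbf E\,\mathrm{opt}(P_{t-2m})+\frac{K}{\eta m}+\frac{513K^3}{m}+7m\gamma .$$

**Corollary 5** *There is an absolute constant $c>0$ for which the following hold. Let $0<\epsilon\le1/2$ and $L=\ln(2d/\epsilon)$.*

*(a) If*
$$\gamma\le c\min\left\{\frac{\epsilon^3}{dL},\frac{\epsilon^2}{(dL)^3}\right\},$$
*then there are a strategy and a $t_0$ such that, in every environment that is $\gamma$-admissible in the mean and for all $t\ge t_0$,*
$$\Pr(\hat y_t\ne y_t)\le\epsilon+\inf_{f\in F}\Pr(f(x_t)\ne y_t).$$

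*(b) If $\gamma\le c\epsilon^2/(dL)^3$, then there are a strategy and a $t_0$ such that $\Pr(\hat y_t\ne y_t)\le\epsilon$ for all $t\ge t_0$ in every noise-free environment that is $\gamma$-admissible in the mean.*

*(c) There is a strategy with $\Pr(\hat y_t\ne y_t)=O(d^3\ln^3t/t)$ for all $t\ge2$ in every unbiased noise-free environment. The implied constant is absolute.*

When $\epsilon(dL)^2\le1$, the bound in (a) is of order $\epsilon^3/(d\ln(1/\epsilon))$.

**Theorem 6** *For every $\omega$ and every $\epsilon>0$ there is a $t_0$, depending only on $\omega$, $\epsilon$ and $d$, with the following property. From the first $t_0$ examples one can choose $h\in F$ so that, in every $\omega$-continuous environment with a fixed target in $F$, we have $\Pr(h(x_t)\ne y_t)\le\epsilon$ for all $t>t_0$.*

Both theorems use the same procedure. For each finite $S\subseteq X$ and each restriction of $F$ to $S$, pick a function in $F$ with that restriction. Arrange these countably many functions in a list, in any order, once and for all. The word *first* always refers to this list.

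For any $g\in F$, finite set $S$, distribution $D$ and $\delta>0$, some listed function $c$ agrees with $g$ on $S$ and has $D(c\triangle g)\le\delta$. To see this, enlarge $S$ to a finite set of probability at least $1-\delta$. So the first functions defined below exist. They depend measurably on the data because the list is countable.

**The procedure** has parameters $m,n,\eta$ and takes $m+n$ consecutive examples.

1. For each labeling of the first $m$ points that is realized by $F$, take the first function with that labeling. Call the resulting set $H$.
2. Run the algorithm of Lemma 2 with $H$ on the remaining examples, obtaining distributions $q_{m+1},\ldots,q_{m+n}$.
3. Draw $v$ uniformly from $\{m+1,\ldots,m+n\}$, and output $h$ drawn from $q_v$.

The main task is to show that $H$ contains a function that will be accurate in the future.

### 3.1 Covering the Errors without Hindsight

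In this subsection, $D_1,\ldots,D_m$ are arbitrary fixed distributions on $X$, and $x_1,\ldots,x_m$ are drawn independently from them. We make no assumption about drift. The first lemma is a form of the two-sample argument in [BL97, Lemma 13].

**Lemma 7** *Let $k$ be an integer such that $F$ has at most $2^k$ restrictions to any $2n$ points. Fix $g\in F$. If $h$ is a listed function, chosen using $x_1,\ldots,x_n$, that agrees with $g$ on these points, then*
$$\mathbf E\sum_{i=1}^nD_i(h\triangle g)\le k+1 .$$

**Proof:** Draw an independent second sample with $x_i'$ distributed as $D_i$. Let $N$ be the number of $i$ with $h(x_i')\neq g(x_i')$. The expectation to be bounded is $\mathbf EN$.

If $N\ge r$, then some function in $F$ agrees with $g$ on every $x_i$ and disagrees with it on at least $r$ of the $x_i'$. The probability of this event is unchanged if we exchange $x_i$ and $x_i'$ for a uniformly random set of indices. Fix the $2n$ points and one restriction of $F$ to them. This restriction can witness the event after the exchanges only if at least $r$ pairs contain exactly one disagreement, and all these disagreements end up in the second sample. That has probability at most $2^{-r}$.

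Hence $\Pr(N\ge r)\le2^{k-r}$, and $\mathbf EN\le k+\sum_{r>k}2^{k-r}=k+1$. □

The following construction is used only in the analysis. Divide an initial segment of $\{1,\ldots,m\}$ into consecutive blocks of lengths $n_1,\ldots,n_M$. Let $S_j$ be the set of sample points in the first $j$ blocks, with $S_0=\emptyset$. Fix positive numbers $\delta_1,\ldots,\delta_M$ and a function $f\in F$.

For each $j$, draw a uniformly random trial $u_j$ from block $j$ and a fair bit $b_j$, independently of each other and of everything else. Put $g_0=f$, and for $j=1,\ldots,M$ define:

- $h_j$, the first function that agrees with $g_{j-1}$ on $S_j$;
- $c_j$, the first function that agrees with $g_{j-1}$ on $S_{j-1}$ and satisfies $D_{u_j}(c_j\triangle g_{j-1})\le\delta_j$;
- $A_j=c_j\triangle g_{j-1}$;
- $g_j=c_j$ if $b_j=1$, and $g_j=g_{j-1}$ otherwise.

The set $A_j$ satisfies $D_{u_j}(A_j)\le\delta_j$, and its definition involves *no distribution or example later than trial $u_j$*. Also, since $g_i$ agrees with $g_{i-1}$ on $S_{i-1}$ for every $i$,
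$$g_M\text{ agrees with }g_j\text{ on }S_j\text{ for every }j. \tag{2}$$

Call block $j$ *close* if $D_{u_j}(h_j\triangle g_{j-1})\le\delta_j$. Say that it *splits* if $c_j$ and $g_{j-1}$ differ somewhere on $S_j$. The construction *succeeds* if some block is close and does not split.

**Lemma 8** *(a) If block $j$ is close and does not split, then $h_j\in H$ and $h_j\triangle f\subseteq A_1\cup\cdots\cup A_j$.*

*(b) Let $k$ be an integer such that $F$ has at most $2^k$ restrictions to any $2n_j$ points. Given the points and the random choices of the earlier blocks, block $j$ fails to be close with probability at most $(k+1)/(n_j\delta_j)$.*

**Proof:** (a) Since the block is close, $h_j$ meets the requirements in the definition of $c_j$, so $c_j$ comes no later than $h_j$ in the list. Since the block does not split, $c_j$ meets the requirement in the definition of $h_j$, so $h_j$ comes no later than $c_j$. Therefore $h_j=c_j$.

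By induction $g_{j-1}\triangle f\subseteq A_1\cup\cdots\cup A_{j-1}$, which gives the stated inclusion. No function earlier than $h_j$ agrees with it on $S_j$, so none agrees with it on all $m$ points. Thus $h_j\in H$.

(b) Under the conditioning, $g_{j-1}$ is fixed. The function $h_j$ depends only on the points of block $j$, and it agrees with $g_{j-1}$ on them. Since $u_j$ is independent of these points, Lemma 7 shows that the conditional expectation of $D_{u_j}(h_j\triangle g_{j-1})$ is at most $(k+1)/n_j$. Apply Markov's inequality. □

It remains to limit the number of blocks that split. For Theorem 4 we use blocks of equal length.

**Lemma 9** *Let $K=K(m)$ and $M=8K$, and suppose $m\ge M$. For all $j$, take $n_j=\lfloor m/M\rfloor$ and $\delta_j=2(K+1)/n_j$. Then the construction fails with probability at most $2^{-K}$.*

**Proof:** Let $C$ be the number of close blocks. By Lemma 8(b), each block is close with conditional probability at least $1/2$, so
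$$\mathbf E\,2^{-C}\le(3/4)^{8K}\le 8^{-K}. \tag{3}$$

Let $N_j$ be the number of splitting blocks among the first $j$. We claim that
$$\mathbf E\,2^{N_M}\le2^K. \tag{4}$$
Fix all the points and all the $u_j$, so that only the bits are random. Whether block $j$ splits now depends only on $b_1,\ldots,b_{j-1}$. For a restriction $\sigma$ of $F$ to $S_M$, put
$$Y_j=2^{N_j}\,\mathbf 1[g_j\text{ agrees with }\sigma\text{ on }S_j].$$
Then $Y_0=1$. Condition on $b_1,\ldots,b_{j-1}$, and consider three cases.

- If $Y_{j-1}=0$, then $Y_j=0$, because $g_j$ agrees with $g_{j-1}$ on $S_{j-1}$.
- If $Y_{j-1}>0$ and block $j$ does not split, then $Y_j\le Y_{j-1}$.
- If $Y_{j-1}>0$ and block $j$ splits, then the two possible values of $g_j$ differ on $S_j$. So $Y_j$ equals $2Y_{j-1}$ for at most one value of $b_j$, and is zero otherwise.

In each case the conditional expectation of $Y_j$ is at most $Y_{j-1}$, so $\mathbf EY_M\le1$. Since $g_M\in F$, it agrees with exactly one of the at most $2^K$ restrictions $\sigma$. Summing over them proves (4).

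If the construction fails, then every close block splits, so $N_M\ge C$. By (3), (4) and the Cauchy–Schwarz inequality,
$$\Pr(N_M\ge C)\le\mathbf E\,2^{(N_M-C)/2}\le\sqrt{2^K8^{-K}}=2^{-K}.\qquad\square$$

Equal blocks do not suffice for Theorem 6. They give about $d\ln(1/\delta)$ sets, each of future probability $\omega(\delta)$, and the product need not be small. We use blocks that get shorter toward the end, together with the following lemma.

**Lemma 10** *Fix positive integers $a_1,a_2,\ldots$. For every integer $k\ge0$ and every $\alpha>0$ there is an $M=M(k,\alpha)$ with the following property. Suppose that*

- *$B_1,\ldots,B_M\subseteq X$ satisfy $|B_j|\le a_{M+1-j}$;*
- *$\Sigma\subseteq\{0,1\}^M$ has at least $\alpha2^M$ elements; and*
- *functions $g^b$, for $b\in\Sigma$, are such that, for every $j$, $g^b$ and $g^{b'}$ agree on $B_1\cup\cdots\cup B_j$ if and only if $b$ and $b'$ have the same first $j$ bits.*

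*Then $\{g^b:b\in\Sigma\}$ shatters a $k$-element subset of $B_1\cup\cdots\cup B_M$.*

**Proof:** We use induction on $k$. For $k=0$, take $M=1$.

To pass from $k$ to $k+1$, let $M'=M(k,\alpha/2)$ and $N=a_1+\cdots+a_{M'}$. Choose $r$ with $\alpha2^{r-1}>2^N$, and put $M=r+M'$.

At least $\alpha2^{r-1}$ strings of length $r$ have at least $(\alpha/2)2^{M'}$ extensions in $\Sigma$. For each such string, the functions indexed by its extensions satisfy the hypotheses for the last $M'$ sets. So they shatter a $k$-element subset of the union of those sets. That union has at most $2^N$ subsets, so two different strings give families that shatter the same set $T$.

Within each of these two families, all functions agree on $B_1\cup\cdots\cup B_r$, and the two families take opposite values at some point $x$ of this set. Since each family is constant at $x$, we have $x\notin T$. Together they shatter $T\cup\{x\}$. □

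### 3.2 From Covers to Predictions

We now let the environment be random, and carry out the construction conditionally on it. If it succeeds, let $h^*=h_j$ for the earliest block that is close and does not split. Otherwise let $h^*$ be the first member of $H$. In both cases $h^*\in H$, and $h^*$ is determined at time $m$. By Lemma 8(a), for every $s$,
$$\mathbf ED_s(h^*\triangle f)\le\Pr(\text{failure})+\mathbf ED_s(A_1\cup\cdots\cup A_M). \tag{5}$$

The distribution $q_s$ is determined at time $s-1$. Taking expectations in Lemma 2 therefore gives, for the output $h$ and the random trial $v$ of the procedure,
$$\mathbf EP_v\ell_h\le\frac{1+\eta}{n}\sum_{s=m+1}^{m+n}\mathbf EP_s\ell_{h^*}+\frac{\mathbf E\ln|H|}{\eta n}. \tag{6}$$

**Proof (of Theorem 4):** Apply the procedure, with $n=m$, to the last $2m$ examples. Renumber the trials so that these are $1,\ldots,2m$ and the prediction is made on trial $2m+1$. Lemma 3 is unaffected. We may assume $m\ge8K$, since otherwise the bound exceeds 1.

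Let $p=\mathbf E\,\mathrm{opt}(P_1)$, fix $\theta>0$, and let $f$ be the first function with $P_1\ell_f\le\mathrm{opt}(P_1)+\theta$. This function is determined at time 1, so by Lemma 3(a),
$$\mathbf EP_s\ell_f\le p+\theta+2m\gamma\qquad(1\le s\le2m). \tag{7}$$

Use the construction with this $f$ and the parameters of Lemma 9, writing $\delta$ for the common value of the $\delta_j$. Let $U_s$ be the union of those $A_j$ with $u_j\le s$. Then $U_s$ is determined at time $s$, and
$$D_s(U_s)\le D_s(U_{s-1})+\delta\,\mathbf 1\big[s\in\{u_1,\ldots,u_M\}\big].$$
We have $U_0=\emptyset$, and for $s\ge2$ Lemma 3(a) gives $\mathbf ED_s(U_{s-1})\le\mathbf ED_{s-1}(U_{s-1})+\gamma$. Summing,
$$\mathbf ED_s(U_s)\le M\delta+s\gamma .$$

Since $\lfloor m/M\rfloor\ge m/(16K)$, $K\ge3$ and $2^K\ge m$,
$$M\delta+2^{-K}\le\frac{256K^2(K+1)+1}{m}\le\frac{342K^3}{m}.$$
For $m<s\le2m$,ims $U_s$ contains every $A_j$. So (5), (7) and Lemma 9 give
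$$\mathbf EP_s\ell_{h^*}\le\mathbf EP_s\ell_f+\mathbf ED_s(h^*\triangle f)\le p+\theta+\frac{342K^3}{m}+4m\gamma .$$
Substitute this into (6), using $\ln|H|\le K$ and $\eta\le1/2$, to get
$$\mathbf EP_v\ell_h\le(1+\eta)(p+\theta)+\frac{K}{\eta m}+\frac{513K^3}{m}+6m\gamma .$$

Finally, given $v$, the hypothesis $h$ is determined at time $v$. By Lemma 3(a), the mistake probability $\mathbf EP_{2m+1}\ell_h$ is at most $\mathbf EP_v\ell_h+m\gamma$. The strategy does not depend on $\theta$, so we may let $\theta\to0$. □

**Proof (of Corollary 5):** By Lemma 3(a),
$$\mathbf E\,\mathrm{opt}(P_{t-2m})\le\inf_{f\in F}\mathbf EP_{t-2m}\ell_f\le\inf_{f\in F}\Pr(f(x_t)\ne y_t)+2m\gamma .$$
The excess mistake probability in (a) is therefore at most
$$\eta+\frac{K}{\eta m}+\frac{513K^3}{m}+10m\gamma .$$
Take $\eta=\epsilon/4$ and $m=\lceil C(dL/\epsilon^2+(dL)^3/\epsilon)\rceil$, where $C\ge3$. Then $K=O(dL\ln C)$, so the second and third terms are each at most $\epsilon/4$ when $C$ is a large enough absolute constant. The fourth is then at most $\epsilon/4$ when $c$ is small enough.

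For (b), the first term in Theorem 4 vanishes. Take $\eta=1/2$ and $m=\lceil C(dL)^3/\epsilon\rceil$, and argue in the same way.

For (c), on trial $t$ take $\eta=1/2$ and $m=\lfloor(t-1)/2\rfloor$. The claim is trivial if this $m$ is less than $d$. □

**Proof (of Theorem 6):** Choose $\alpha>0$ so that $\beta=\sqrt{5\alpha}$ satisfies $\beta+\omega(\beta)\le\epsilon$. For each $i\ge1$, choose $\rho_i>0$ and then an integer $a_i\ge d$ with
$$\omega(\rho_i)\le\alpha2^{-i},\qquad\frac{K(a_i)+1}{a_i\rho_i}\le\alpha2^{-i}.$$
Let $M=M(d+1,\alpha)$ be given by Lemma 10 for these $a_i$. Run the procedure on the first $t_0=m+n$ examples, where
$$m=a_1+\cdots+a_M,\qquad n=\lceil4m/\alpha\rceil,\qquad\eta=1/2 .$$
Use the construction with $f$ equal to the target, $n_j=a_{M+1-j}$ and $\delta_j=\rho_{M+1-j}$.

By Lemma 8(b), every block is close with probability at least $1-\alpha$. Next, fix the environment, the points and the $u_j$. Let $\Sigma$ be the set of bit strings $b$ for which every block splits, and let $g^b$ be the resulting function $g_M$.

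If $b,b'\in\Sigma$ have the same first $j$ bits, they produce the same $g_j$, so $g^b$ and $g^{b'}$ agree on $S_j$ by (2). If they first differ at a position $i\le j$, then, since block $i$ splits, they produce functions $g_i$ that differ on $S_i$. By (2), $g^b$ and $g^{b'}$ then differ on $S_j$. Since $F$ shatters no $d+1$ points, Lemma 10 gives $|\Sigma|<\alpha2^M$. Hence the construction fails with probability at most $2\alpha$.

Given $u_1,\ldots,u_M$, the set $A_j$ is determined at time $u_j$. By Lemma 3(b), $\mathbf ED_s(A_j)\le\omega(\delta_j)$ for $s\ge m$. So (5) gives $\mathbf EP_s\ell_{h^*}\le3\alpha$ for all such $s$. As $\ln|H|\le m$, inequality (6) yields
$$\mathbf ED_v(h\triangle f)\le\tfrac32\cdot3\alpha+\tfrac12\alpha=\beta^2 .$$
Thus $D_v(h\triangle f)>\beta$ with probability at most $\beta$. Let $A$ be empty on this event, and let $A=h\triangle f$ otherwise. Conditioning on $v$ and applying Lemma 3(b), we obtain, for all $t>t_0$,
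$$\Pr(h(x_t)\ne y_t)\le\beta+\mathbf ED_t(A)\le\beta+\omega(\beta)\le\epsilon .\qquad\square$$

## 4 Necessary Conditions and Counterexamples

Deterministic sequences are environments, so the known necessary conditions apply. Finite VC-dimension is needed already for a constant sequence [BEHW89]. For $\epsilon\le1/1100$, the conclusion of Corollary 5(a) requires $\gamma<1100000\,\epsilon^3/d$ [BL97, Theorem 18]. The conclusion of Corollary 5(b) requires $\gamma=O(\epsilon^2/d)$ [Bar92]. Hence the exponents of $\epsilon$ in both parts are optimal, and so is the exponent of $d$ in (a) when $\epsilon$ is small.

Theorem 4 compares the learner with the best function for the distribution actually reached $2m$ trials earlier. Some delay is unavoidable. Suppose that all the probability lies on one point where $F$ takes both values, and that its label is a fair coin before trial $t$. On trial $t$, let the label become permanently 0 or permanently 1, with equal probability. This environment is unbiased and has $\mathrm{opt}(P_t)=0$, but every strategy errs on trial $t$ with probability $1/2$.

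We next show that the theorem of Barve and Long on consistent algorithms does not extend to our setting. A strategy is *consistent with $F$* if it returns a function in $F$ fitting all previous examples whenever there is one.

**Theorem 11** *Let $X$ be the set of terminating decimals in $[0,1)$, and let $F$ consist of the indicator functions of intervals, including the empty one. There is a strategy consistent with $F$ such that, for every $t\ge2$, some unbiased environment with fixed target $0$ gives $\Pr(\hat y_t\ne y_t)\ge1/3$.*

**Proof:** On trial $t$, let $I$ be the interval of numbers that share their first $t-1$ digits with $x_{t-1}$. The strategy returns the indicator of $\{x\in I:x>x_{t-1}\}$ if this fits the previous examples. Otherwise it returns any function in $F$ that does, if there is one.

Draw independent uniform digits $\xi_1,\ldots,\xi_t$. For $s\le t$, let $D_s$ be uniform on the numbers with $t+1$ digits that begin with $\xi_1\cdots\xi_s$, and let $D_s=D_t$ for $s>t$. This environment is unbiased.

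Given $\xi_1,\ldots,\xi_{t-1}$, the points $x_{t-1}$ and $x_t$ are independent and uniform on the same 100 points of $I$. So $x_t>x_{t-1}$ with probability $0.495$. The probability that some $x_s$ with $s\le t-2$ lies in $I$ is at most $\sum_{i\ge1}10^{-i}=1/9$. The mistake probability is therefore at least $0.495-1/9>1/3$. □

Finally, consider classes of partial functions [AHHM21]. Such a class shatters a set if every labeling of the set is realized by a member defined on all of it. A target is required to be defined on the supports of all the $D_t$.

**Theorem 12** *There is a class of partial functions on a countable domain, of VC-dimension at most 2, with the following property. For every strategy and every $t$, some unbiased environment with a fixed target in the class gives $\Pr(\hat y_t\ne y_t)\ge1/3$.*

**Proof:** For each $n$, let $R_n$ be the set of triples $(a,b,c)$ of distinct strings in $\{0,1\}^n$ such that $b$ precedes $c$ lexicographically and some common prefix of $b$ and $c$ is not a prefix of $a$. Any three distinct strings form such a triple in some order, as one sees from the first position at which they do not all agree.

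We attach tags to the strings, using two-party secret sharing. Given $\lambda:\{0,1\}^n\to\{0,1\}$ and $r:R_n\to\{0,1\}$, the tag $T_{\lambda,r}(w)$ of a string $w$ lists, in a fixed order,

- the bit $r(a,w,c)$ for every triple $(a,w,c)\in R_n$, and
- the bit $r(a,b,w)\oplus\lambda(a)$ for every triple $(a,b,w)\in R_n$.

The domain is the set of pairs of binary strings. The function $f_{\lambda,r}$ maps each $(w,T_{\lambda,r}(w))$ to $\lambda(w)$ and is undefined elsewhere. The class consists of these functions for all $n$, $\lambda$ and $r$.

Suppose some member of the class is defined at three distinct points. Their first coordinates are distinct strings of a common length $n$, so they form a triple $(a,b,c)\in R_n$. For every member defined at all three points, the value at the point with first coordinate $a$ is the exclusive-or of two specified bits in the other two tags. So no three points are shattered.

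Now fix $t$, choose $k$ with $t2^{-k}\le1/3$, and let $n=kt$. Draw $\xi$ uniformly from $\{0,1\}^n$. For $s\le t$, let $D_s$ be the distribution of $x_s=(w_s,T_{\lambda,r}(w_s))$, where $w_s$ is uniform among the strings that share their first $k(s-1)$ bits with $\xi$. Let $D_s=D_t$ for $s>t$. For each $(\lambda,r)$, this defines an unbiased environment with fixed target $f_{\lambda,r}$. Choose $(\lambda,r)$ uniformly, independently of $\xi$ and the $w_s$.

With probability at least $1-t2^{-k}\ge2/3$, every $w_s$ with $s<t$ differs from $\xi$ within the first $ks$ bits. Fix strings $\xi,w_1,\ldots,w_t$ for which this holds. The $w_s$ are then distinct. If $i<j<t$, the longest common prefix of $w_i$ and $w_j$ is a prefix of $\xi$ of length less than $ki$, and so is a prefix of $w_t$. Consequently no triple $(w_t,b,c)\in R_n$ has both $b$ and $c$ among $w_1,\ldots,w_{t-1}$.

Flip $\lambda(w_t)$, and also flip $r(w_t,b,c)$ for every such triple with $c\in\{w_1,\ldots,w_{t-1}\}$. This is an involution on the pairs $(\lambda,r)$. It preserves the tags of $w_1,\ldots,w_t$ and the labels $y_1,\ldots,y_{t-1}$, and it changes $y_t$. So the conditional probability of a mistake is $1/2$.

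The mistake probability averaged over $(\lambda,r)$ is thus at least $1/3$, and some particular $(\lambda,r)$ attains at least this value. □

## 5 Conclusion

For a class of finite VC-dimension, learning does not require the distribution to change slowly. It is enough that its expected change be small. For a fixed target, it is enough that improbable sets remain improbable in expectation.

We have not determined the dependence on $d$ in the noise-free case. Under unbiased drift, the number of examples needed for error $\epsilon$ lies between $\Omega(d/\epsilon)$ and $O((d^3/\epsilon)\ln^3(d/\epsilon))$. For deterministic sequences, Long's bounds remain sharper than ours.

Our procedure maintains up to $(em/d)^d$ hypotheses. We do not know whether a few calls to a routine that finds the first consistent function could give comparable guarantees.

Lemma 7 uses the independence of the examples given the distributions. It would be interesting to know whether VC classes remain learnable when the environment reacts to past examples, while its next step stays unbiased given them. Theorem 12 also leaves open the case of real-valued classes whose fat-shattering dimension is finite at every scale.
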